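# Sharp waiting-time laws for long-range shared electric vehicles under balanced demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared automated electric vehicle (SAEV) needs customers who are nearby and whose trips fit its remaining charge. We determine how much waiting this forces. Requests arrive as a Poisson process in a convex planar region. Their origin–destination density is bounded above and away from zero, and has equal marginals. Every charging stop has a positive set-up time, vehicles do not queue for plugs, and the battery range is fixed and sufficiently large. Let $\rho$ be the load, and let $m$ be the integer part of the ratio of the range to the mean trip length.

If that ratio is not an integer and the charging area contains a square, the optimal mean wait for a fixed fleet is of order exactly $(1-\rho)^{-2-1/(m-1)}$. As the arrival rate $\lambda$ grows, meeting a sufficiently large fixed waiting-time target takes $\Theta(\lambda^{m/(2m-1)})$ vehicles beyond the offered load. We also study dispatchers that see only the origin and required charge of a request. When charging is available everywhere, their optimal wait is of order exactly $(1-\rho)^{-3}$, however large the battery, and a real-time rule attains it.

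## 1. Introduction

The operator of an SAEV fleet decides which customer each vehicle serves next and when it recharges. Delaying an assignment gives more customers to choose from, which saves empty travel and charging stops. A heavily used fleet needs these savings to keep up with demand, so some waiting is unavoidable.

Li et al. (2021) address this trade-off with a minimum drift plus penalty (MDPP) policy. They group customers by zone and required charge, and they bound waiting times in terms of the slack in an abstractly defined throughput region. Their analysis treats dispatch costs as an exogenous random vector, and its constants depend on the number of zones and charge levels. Kang and Levin (2021) and Levin (2022) characterize maximum throughput on finite networks, and Afèche et al. (2026) optimize charging in a fluid model. These results do not identify the smallest achievable wait.

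Without batteries, the benchmark is the $(1-\rho)^{-2}$ law of Bertsimas and van Ryzin (1991). Bounds of this order also hold with vehicle capacities (Bertsimas and van Ryzin, 1993) and arise in pickup and delivery (Swihart and Papastavrou, 1999; Pavone et al., 2010). Cachon et al. (2026) show that flexible service locations lower the exponent. Waisanen et al. (2008) study the value of destination information for vehicles without a range limit.

For electric fleets, the closest work is that of Varma et al. (2023), who derive fleet and charger scalings in a deterministic loss model. The quantity $2+1/N_T$, with $N_T$ trips per charge, appears in their upper bound but not in their lower bound. It comes from balancing charge levels, a different mechanism from ours. Our mechanism is closer to that of Bramel et al. (1992), who relate static routing with unsplit demands to bin packing.

We prove matching lower and upper bounds in a model that tracks the position and charge of every vehicle. For balanced demand, positive set-up times and long range, the optimal exponent is $2+1/(m-1)$, provided the range is not an integer multiple of the mean trip length. For dispatchers that have the information used by MDPP and can charge anywhere, it is $3$. Thus a larger battery brings the exponent toward the classical value only if the dispatcher uses destinations.

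Sec. 2 describes the system and two policies. Sec. 3 states and proves the guarantees, Sec. 4 illustrates them, and Sec. 5 concludes.

## 2. Methodology

### 2.1. Network construction

Let $\Omega\subset\mathbb R^2$ be compact and convex, with nonempty interior and diameter $\Delta$. Requests arrive at Poisson rate $\lambda$. Their origin–destination pairs $(O,D)$ are i.i.d. with a density $f$ on $\Omega^2$ satisfying $0<a\le f\le 1/a$. A density is *balanced* if its two marginals agree. We assume that $f$ is balanced, with marginal $\mu$. A trip has length $\ell=|O-D|$, with mean $\bar\ell$.

There are $N$ vehicles, which stand still or move at unit speed. Each carries one customer at a time, directly to the destination. A full battery gives range $B\ge3\Delta$, and vehicles start full. An empty vehicle may charge at any point of a set $Z\subseteq\Omega$ that contains a square $Z_0$. Adding range $x$ takes time $\sigma+\kappa x$, where $\sigma>0$ and $\kappa\ge0$. There is no queue for plugs.

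*Zones of size $h$* partition $\Omega$ into sets of diameter at most $h$ and area comparable to $h^2$. The Voronoi cells of a maximal $h/2$-separated set will do. Unless stated otherwise, the positive constants $c,C$ depend only on $\Omega,Z_0,a,\bar\ell,B,\sigma,\kappa$.

### 2.2. Queuing dynamics

Let $W_i$ be the time from the arrival of request $i$ to its pickup, and let
$$W=\limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb EW_i .$$
Define
$$P=\sigma+(1+\kappa)B,\qquad p=\frac{\bar\ell}{B},\qquad \rho=\frac{\lambda pP}{N},\qquad m=\Big\lfloor\frac B{\bar\ell}\Big\rfloor,\qquad \alpha=2+\frac1{m-1}.$$

A *tour* is a vehicle's activity between consecutive charging stops. Its *load* is the total length of its trips, and its *waste* is $B$ minus its load. Its empty distance is at most its waste. Driving a tour and replacing the energy takes time
$$\frac PB\,\text{load}+\frac\sigma B\,\text{waste}+(1+\kappa)\,\text{empty distance}.\tag{1}$$
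We call the sum of the last two terms the *excess* of the tour.

### 2.3. The shelf policy

This policy is for $Z=\Omega$. Requests are divided among the vehicles at random, so we describe one vehicle.

Fix $r>0$ such that every point of $\Omega$ is the apex of a sector of radius $4r$ and fixed angle inside $\Omega$. Put $\beta=2\Delta+12r$ and $k_1=\lceil2\beta/r\rceil$. The tuning parameter is the zone size $h=2^{-I-1}r$, with $I$ a positive integer. Let $Q=\lceil C_1h^{-3}\rceil$, where $C_1$ is large and depends only on $\Omega$ and $a$.

Each zone has an ordinary queue and a *shelf* of places, each of which holds one request from that zone. For each *rank* $i=0,\dots,I$, the shelf has

- $k_1$ *short* places, for lengths in $[r/2,r)$;
- one *fitting* place for each interval in the partition of $[r,4r)$ into intervals of length $2^ih$.

Whenever the vehicle is empty and the ordinary queues hold fewer than $Q$ requests in total, further requests are *admitted* in order of arrival. The vehicle waits for them if necessary. An admitted request tosses a fair coin. On heads, it takes an empty suitable place of highest rank, if one exists. In all other cases it joins the ordinary queue of its zone.

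A tour starts with budget $B$, and a trip of length $\ell$ reduces the budget by $\ell+h$. The vehicle always picks up in its current zone.

1. Serve head-of-line ordinary requests until the budget is at most $\beta$. Then serve one more.
2. Serve short requests until the budget is at most $4r$.
3. Serve one fitting request and recharge fully. At each rank, the suitable interval is the one just below the interval containing the budget minus $h$.

Steps 2 and 3 use the occupied suitable place of lowest rank. If there is none, the vehicle recharges and starts a new tour. If it meets an empty queue in step 1, it *relocates* to a uniformly random zone, recharges and starts a new tour.

The budget exceeds $11r$ after step 1. Step 2 therefore has between $4$ and $k_1$ trips and leaves a budget in $(5r/2,4r]$. All these moves are feasible.

When the tours of the current *cycle* have accumulated excess $Q$, the vehicle serves all admitted requests, one per charge, and begins a new cycle. Each admission or pickup needs $O(\log(1/h))$ lookups.

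### 2.4. The batch policy

This policy plans $n$ consecutive requests at a time. Let $\zeta$ be the uniform law on $Z_0$, and choose $M$ with $|M-pn|\le1$. The *sites* are the first $M$ points of a back-and-forth path through the $\lceil\sqrt M\rceil\times\lceil\sqrt M\rceil$ grid in $Z_0$.

A *route* consists of a start site, an ordered list of at most $m+2$ requests, and an end site. These are its *vertices*, and the start and end copies of a site count as different vertices. A route is *admissible* if its length is at most $B-n^{-1/\alpha}$.

We select disjoint admissible routes in rounds. Round $j$ introduces $q_j=\lfloor n/2^j\rfloor$ *fresh* requests, and rounds continue while $q_j\ge n^{1-1/\alpha}$. The state before a round consists of the set $L$ of *old* requests, introduced but not yet routed, and the sets $S,S'$ of unused start and end sites.

For a finite signed measure $\nu$ and a probability law $\pi$, define the seminorm
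$$\|\nu\|_\pi=\sup\Big\{\int\Big(\varphi-\int\varphi\,d\pi\Big)d\nu:\ \varphi\text{ is 1-Lipschitz}\Big\}.$$
For $\nu\ge0$, Kantorovich duality identifies it with the cost of transporting $\nu$ to a multiple of $\pi$. Regarding sets as counting measures, put
$$\mathcal D=\|O(L)\|_\mu+\|D(L)\|_\mu+\|S\|_\zeta+\|S'\|_\zeta .$$
A round with $q$ fresh requests, whose selected routes have total waste $U$, has *score*
$$\Phi=\mathcal D_{\rm new}+\frac U{16}+\Big(|L_{\rm new}|-\frac{\eta q}4\Big)^+ .$$
The small constants $\eta$, $\gamma=\eta/16$ and $\delta$ are fixed in Sec. 3.3.

Consider weights $t(e)\ge0$ on the available admissible routes that satisfy
$$\sum_{e\ni v}t(e)\le1,\qquad \sum_{e\ni u,v}t(e)\le\delta\quad(u\ne v).\tag{2}$$
Let $\Phi(t)$ be the score when each route is selected with fractional multiplicity $(1-\gamma)t(e)$. The policy minimizes $\Phi(t)$, with $\mu$ replaced by the empirical law of the fresh origins and $\zeta$ by the uniform law on all sites. This is a linear program. Its solution is rounded by Lemma 2 below. The proof of Theorem 3 specifies how vehicles drive the routes.

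## 3. Performance guarantees

**Definition 1 (Destination-blind policy).** A policy is *destination-blind* if it learns the origin and length of a request on arrival, and its destination only at pickup.

The shelf policy is destination-blind. So is MDPP when $Z=\Omega$, because the required charge is then determined by the trip length.

**Theorem 1 (Lower bounds).** *There are $c,C,\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $\rho\ge1-\varepsilon$, then*

*(i) every policy, even one that knows all future requests, has $W+C\ge c\,\varepsilon^{-\alpha}/\lambda$;*

*(ii) every destination-blind policy has $W+C\ge c\,\varepsilon^{-3}/\lambda$.*

In the next two theorems, $B_0$ depends only on $\Omega,Z_0,a$, and $\varepsilon=1-\rho$ is positive and at most a small constant.

**Theorem 2 (Shelf policy).** *If $Z=\Omega$ and $B\ge B_0$, the shelf policy with a suitable $h$ of order $\varepsilon$ has $W\le C\varepsilon^{-3}$.*

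**Theorem 3 (Batch policy).** *Suppose that $B\ge B_0$ and $B/\bar\ell$ is not an integer. With a suitable batch size, the batch policy achieves*

*(i) $W\le C(\varepsilon^{-\alpha}/N+\varepsilon^{-1})$ for every $N$;*

*(ii) $W\le C$ whenever $N\ge C\varepsilon^{-\alpha}$.*

*It uses $f$ only through $a$ and $\bar\ell$. For fixed $m$, planning a batch takes expected time polynomial in $n$.*

**Corollary 1.** *Let $B\ge B_0$.*

*(a) If $B/\bar\ell\notin\mathbb Z$ and $N$ is fixed, the optimal wait is $\Theta\big((1-\rho)^{-2-1/(m-1)}\big)$ as $\rho\uparrow1$.*

*(b) If $Z=\Omega$ and $N$ is fixed, the optimal destination-blind wait is $\Theta\big((1-\rho)^{-3}\big)$.*

*(c) If $B/\bar\ell\notin\mathbb Z$ and $w$ is a sufficiently large constant, the smallest fleet achieving $W\le w$ has $pP\lambda+\Theta(\lambda^{m/(2m-1)})$ vehicles as $\lambda\to\infty$. A destination-blind fleet needs at least $pP\lambda+c_w\lambda^{2/3}$, with $c_w>0$.*

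Parts (a) and (b) are immediate. For (c), take $\varepsilon$ proportional to $\lambda^{-1/\alpha}$ or $\lambda^{-1/3}$. Letting $\varepsilon\to0$ in Theorem 1 also shows that $W=\infty$ when $\rho\ge1$, so $\rho=1$ is the true capacity under the hypotheses of Theorem 2 or 3.

The exponents come from a count. At load $1-\varepsilon$, a typical tour can waste only $O(\varepsilon)$. Among $n$ waiting requests, about $n\varepsilon^2$ are close enough to follow a given trip. A request therefore starts about $(n\varepsilon^2)^{m-1}$ chains of $m$ trips, and a fraction $\varepsilon$ of them use up the battery accurately enough. One such chain appears when $n\approx\varepsilon^{-\alpha}$. A destination-blind dispatcher cannot inspect chains. It must find the last trip on the spot, which takes $n\varepsilon^3\approx1$.

We use the bound of Kingman (1962) several times. A random walk with i.i.d. increments of mean $-\theta<0$ and variance $v$ has expected maximum at most $v/(2\theta)$. This also bounds the mean delay in the corresponding single-server queue.

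### 3.1. Lower bounds

**Proof of Theorem 1.** Assume $W<\infty$. Consider the tours that, together with the following stop, are completed by a time $H\to\infty$.

For any $K$, the expected number of requests in $[0,H]$ that wait more than $K(W+1)$ is at most $\lambda H/K+o(H)$. Since $K$ is arbitrary, the completed tours have expected total load $\lambda\bar\ell H-o(H)$. Their expected number is thus at least $p\lambda H-o(H)$. Each vehicle recharges at least its driven distance minus $B$, so (1) gives
$$\mathbb E\sum_{\rm tours}\Big(\frac\sigma B\,\text{waste}+\text{idle time}\Big)\le(1-\rho)NH+o(H)\le C\varepsilon\lambda H+o(H).$$

Let $\psi(x,\ell)$ be the joint density of origin and length. It is the integral of $f(x,\cdot)$ over the circle of radius $\ell$ about $x$. A request has $\psi(O,\ell)<1/K$ with probability at most $C/K$.

Call a tour *tight* if its waste is at most $K\varepsilon$, its idle time is at most $K$, and each of its requests waits at most $K(W+1)$ and has $\psi\ge1/K$. The expected number of other tours is at most $C\lambda H/K+o(H)$. The expected number with more than $m$ requests is at most $\lambda H/(m+1)$, and $p>1/(m+1)$. We can therefore fix $K$ so that the expected number of tight tours with at most $m$ requests is at least $c\lambda H$ for large $H$.

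For small $\varepsilon$, a tight tour has at least two requests. All its arrivals and pickups lie in a time window of length $w=K(W+2)+B$.

*(i)* In a tight tour, each origin after the first lies within $K\varepsilon$ of the preceding destination. The last length lies in an interval of length $K\varepsilon$ determined by the others. The expected number of ordered $k$-tuples of requests with these properties, arriving within time $w$ of each other, is at most $C\lambda H\varepsilon(C\lambda w\varepsilon^2)^{k-1}$. Hence
$$c\le\varepsilon\sum_{k=2}^m(C\lambda w\varepsilon^2)^{k-1}.$$
This forces $\lambda w\varepsilon^2\ge c\,\varepsilon^{-1/(m-1)}$, which is (i).

*(ii)* Given a circle with center in $\Omega$ and radius at most $\Delta$, and an interval of length $K\varepsilon$, call a request a *candidate* if its origin is within $K\varepsilon$ of the circle and its length is in the interval. After rounding the four parameters, every such condition is covered by one of $C\varepsilon^{-4}$ sets of probability at most $C\varepsilon^2$.

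Call the window $[(j-1)w,(j+2)w]$ *crowded* if, for some circle and interval, it contains more than
$$k^*=C'\big(\lambda w\varepsilon^2+\log(1/\varepsilon)\big)$$
candidates. For large $C'$, the Poisson tail bound gives this event probability at most $\varepsilon^2$. Since $\lambda w\ge c$, Cauchy–Schwarz bounds the expected number of requests in crowded windows by $C\varepsilon\lambda H+o(H)$.

Suppose a request $z$ with $\psi\ge1/K$ is picked up in $[jw,(j+1)w)$. Condition on all arrival times, origins and lengths, on the policy's randomness, and on the destinations revealed before that of $z$. This determines the load of the current tour up to and including $z$. The destination of $z$ still has density at most $C$ with respect to arc length on its circle.

If $z$ is the penultimate request of a tight tour, its destination must fall within $K\varepsilon$ of the origin of a candidate in window $j$, for a known circle and interval. When the window is not crowded, this has probability at most $C\varepsilon k^*$. Every tight tour has a penultimate request, and that request itself arrives in window $j$. Summing over $z$ gives $c\le C\varepsilon+C\varepsilon k^*$. For small $\varepsilon$ we obtain $\lambda w\ge c\,\varepsilon^{-3}$. ∎

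### 3.2. The shelf policy

**Proof of Theorem 2.** Random splitting preserves $\rho$, so take $N=1$. In this proof, $c_*,C_*$ depend only on $\Omega$ and $a$. Arrival times affect when actions occur but not their sequence. We first ignore the rule that ends a cycle, and run the policy until it asks for admission $n+1$.

Let the history $\mathcal H$ record the served requests in full, but only the zone and queue position or place of each admitted waiting request. Given $\mathcal H$, these waiting requests are independent. An ordinary request has law $f$ restricted to its zone and reweighted by a factor in $[1/2,1]$, so its destination has density between $c_*$ and $C_*$. A short request has law $f$ restricted to its zone and to lengths in $[r/2,r)$, so its destination has density at most $C_*$.

*Relocations.* For a zone $x$, let $y_x$ be the number of admitted requests and relocations that start in $x$, minus the number that end there. Then $\sum_xy_x=0$. Because $f$ is balanced, an admission increases $\sum_xy_x^2$ by at most $2$ in expectation.

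Served trips and relocations form a walk on the zones, so together they contribute at most $1$ to $y_x$. When the vehicle finds the queue in $x$ empty, only shelved requests start there. Hence
$$\mathbb E[y_x\mid\mathcal H]\le1+C_*/h-c_*Qh^2\le-1-1/h$$
for large $C_1$. Relocating to a uniform zone $x'$ changes $\sum y_x^2$ by at most $2y_x-2y_{x'}+2$, whose conditional mean is at most $-2/h$. The sum starts at zero and stays nonnegative. The expected number of relocations is therefore at most $nh$.

*Shelves.* Let $F_i$ count the attempts in steps 2 and 3 that find no suitable request of rank below $i$, for $0\le i\le I+1$. Let $e_i$ be the fraction of empty short places of rank $i$ plus the fraction of empty fitting places of rank $i$. An admission fills a place of rank at least $i$ with conditional probability at least $c_*e_i$. There are at most $C_*2^{-i}h^{-3}$ such places, and at most $F_i$ withdrawals from them. Thus
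$$\mathbb E\sum_{\rm admissions}e_i\le C_*\big(\mathbb EF_i+2^{-i}h^{-3}\big).\tag{3}$$

The *critical moment* of a tour is just before it attempts the last trip of step 1. We claim that, given $\mathcal H$ at this moment, the tour adds at most $C_*e_i$ to $F_{i+1}$ in expectation.

Let $D_0$ be the current position and $D_1,D_2,\dots$ the later drop-off points before step 3. There are at most $k_1+1$ of them, and each initial segment has joint sub-probability density at most $C_*$. A short attempt fails at rank $i$ only if its zone already had an empty short place of that rank at the critical moment. This proves the claim for step 2.

Suppose step 3 starts at $D_j$, where $j\ge4$. Up to $C_*h$, the budget is a known number minus $\sum_{l\le j}|D_l-D_{l-1}|$. By the area formula for an ellipse, the image of area on $\Omega$ under $u\mapsto|x-u|+|u-y|$ has density at most $C_*(s-|x-y|)^{-1/2}$ at $s>|x-y|$. The convolution of two such densities is bounded. Integrating first over $D_1$ and $D_3$, we find that any given fitting place of rank $i$ is the suitable one with probability at most $C_*h^2\cdot2^ih$. If it is empty then, it was empty at the critical moment. This proves the claim.

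Before its critical moment, a tour makes at least $m'=(B-\beta)/(\Delta+r)$ admissions and no withdrawals from shelves. During that time $e_i$ cannot increase. The claim and (3) give
$$\mathbb EF_{i+1}\le\frac{C_*}{m'}\big(\mathbb EF_i+2^{-i}h^{-3}\big).$$
Choose $B_0$ so that $C_*/m'\le1/4$. Since $F_0\le Cn$,
$$\sum_i2^i\,\mathbb EF_i\le C\big(n+h^{-3}\log(1/h)\big).$$

A tour whose fitting request has rank $i$ wastes at most $2^{i+1}h$ plus $h$ per trip. An interrupted tour has excess at most $P$. The expected total excess is therefore at most $C(nh+h^{-2}\log(1/h))$. For small $h$, this is at most $Q/2$ when $n=n_0=\lfloor cQ/h\rfloor$. So, whatever its past, a cycle contains at least $n_0$ admissions with probability at least $1/2$.

*Waiting times.* A cycle has excess at most $CQ$, including its final clearance, and at most $CQ$ admitted requests wait at any time. Let $\nu_{ji}$ count the cycle ends between admissions $j$ and $i$. The vehicle's working time between them is at most
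$$\frac PB\sum_{j\le l<i}\ell_l+CQ(1+\nu_{ji}).$$
By comparison with a binomial variable, the last $kn_0/4$ admissions before $i$ contain more than $k$ cycle ends with probability at most $e^{-ck}$. It follows that $\mathbb E\max_{j\le i}(\nu_{ji}-4(i-j)/n_0)\le C$.

Let $A_l$ be the interarrival times. Lindley's recursion bounds the expected wait for admission by
$$CQ+\mathbb E\max_{j\le i}\sum_{j\le l<i}\Big(\frac PB\ell_l+Ch-A_l\Big).$$
The increments have mean $-\varepsilon/\lambda+Ch\le-c\varepsilon$ when $h$ is a small multiple of $\varepsilon$. Kingman's bound gives $CQ+C/\varepsilon$.

Finally, a tour wastes at least $h$ per trip, so a cycle has at most $CQ/h$ admissions. The first $n$ requests are therefore all picked up by a time of mean $n/\lambda+O_h(1)$. At most $CQ$ admitted requests wait at once, so the long-run mean time from admission to pickup is at most $CQ/\lambda$. Thus $W\le C\varepsilon^{-3}$. ∎

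### 3.3. The batch policy

The proof of Theorem 3 rests on five lemmas. The first constructs paths that use a prescribed amount of energy and reproduce the demand exactly. Write $\ell_g$ for the mean trip length under a density $g$.

**Lemma 1.** *There is $k_0=k_0(\Omega,Z_0,a)$ with the following property. Let $k\ge k_0$ and $0<h\le\Delta$, and let $g$ be a balanced probability density with $\|g-f\|_\infty\le a/2$. Let $(X,Y,T)$ be random, where each of $X,Y$ has law $\mu$ or $\zeta$ and $|T-k\ell_g|\le12\Delta$. One can draw a path $X=x_0,\dots,x_k=Y$ in $\Omega$ such that*

*(a) given $(X,Y,T)$, its length is uniform on $[T-h,T]$, and $(x_1,\dots,x_{k-1})$ has density at most $C_k/h$;*

*(b) the average $\hat g$ of the densities of the $k$ pairs $(x_{i-1},x_i)$ satisfies $\|\hat g-g\|_\infty\le a/8$.*

*If $X,Y$ both have law $\zeta$, $\|g-f\|_\infty\le a/4$ and $k\ell_g=\mathbb ET-h/2$, then (a) can be achieved with $\hat g=g$.*

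**Proof.** Constants here do not depend on $B$. Fix $(X,Y,T)$, and start from the $k$-step bridge from $X$ to $Y$ of the Markov chain whose stationary pair density is $g$. The transition density is bounded above and below, so Doeblin's theorem gives uniform geometric convergence. For some $\vartheta<1$, the $i$th interior pair has density $g\cdot(1+O(\vartheta^{\min(i,k-i)}))$. The length $\Sigma$ satisfies $\mathbb E(\Sigma-k\ell_g)^2\le Ck$, also after conditioning on up to three consecutive points.

The function $u\mapsto|x-u|+|u-y|$ is 2-Lipschitz. By compactness, it varies by at least a constant along some chord of a fixed interior disc, and hence along nearby parallel segments. The image of area under it therefore dominates a constant multiple of the uniform law on an interval of fixed length $w$.

Given the even-numbered points, the odd-numbered interior points are independent, with densities bounded below. We can thus generate each by first tossing a coin with a fixed success probability $c_1$. On success, its two adjacent lengths sum to a known value plus $wU_i$, with $U_i$ uniform on $[-1/2,1/2]$.

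Let $\mathcal F$ record the even points, the coins, and the odd points whose coins failed. Then $\Sigma=\Sigma_0+w\sum U_i$, where $\Sigma_0$ and the number $\nu$ of terms are $\mathcal F$-measurable. Let $\phi$ be the density of $\Sigma$ given $\mathcal F$, and let
$$G=\{\nu\ge c_1k/4,\ |\Sigma_0-k\ell_g|\le K\sqrt k\}.$$
By Chebyshev's inequality, $G$ has probability $1-O(K^{-2})-o(1)$, also given any one odd point, its coin and its neighbors. On $G$, the local limit theorem for sums of uniform variables shows two things, uniformly for $s\in[T-h,T]$. First, $\phi(s)\ge c_K/\sqrt k$. Second, conditioning on one $U_i$ multiplies $\phi(s)$ by $1+o(1)$.

Reweight the bridge by
$$\frac{\mathbf 1_G\,\mathbf 1\{\Sigma\in[T-h,T]\}}{\mathbb P(G)\,h\,\phi(\Sigma)}.$$
This gives (a). The conditional mean of the weight given any pair $(x_{i-1},x_i)$ is $1+O(K^{-2})+o(1)$. After averaging over $(X,Y,T)$, the first and last pairs have bounded densities. Choosing $K$ and then $k_0$ large gives (b).

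For the last assertion, put $g_1=g$ and $g_{i+1}=g+2(g_i-\hat g_i)$. Each $\hat g_i$ is balanced because $X$ and $Y$ have the same law, and it has mean length $\ell_g$ by (a). By induction, each $g_i$ is a balanced probability density within $a/2$ of $f$, with mean length $\ell_g$. The series $\sum_{i\ge1}2^{-i}\hat g_i$ telescopes to $g$. Mix the corresponding path laws with weights $2^{-i}$. ∎

The next lemma is a weighted form of the branching argument of Spencer (1995), followed by attenuation as in Brubach et al. (2020).

**Lemma 2.** *For every $k$ and $\gamma\in(0,1)$ there are $\delta,C>0$ with the following property. Let $t$ satisfy (2) on a hypergraph with vertex set $V$ and edges of size at most $k$. There is a random family $\mathcal M$ of disjoint edges such that, for every function $\varphi$ on edges,*
$$\mathbb P(e\in\mathcal M)=(1-\gamma)t(e),\qquad \operatorname{Var}\sum_{e\in\mathcal M}\varphi(e)\le C|V|\,\|\varphi\|_\infty^2 .$$

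**Proof.** Add singleton edges so that the weights at every vertex sum to $1$. During $0\le s\le1-\gamma/2$, let edge $e$ ring at Poisson rate $t(e)(1-s)^{-|e|}$. Accept a ringing edge if all its vertices are still free.

To decide whether $e$ is free at time $s$, watch its vertices backward in time. Whenever a ring meets a watched vertex, start watching its other vertices. The watched set is dominated by a branching process with bounded rate and offspring, so its size has bounded second moment. By (2), some ring meets two watched vertices with probability at most $C\delta$.

Outside this event, the exploration can be coupled with one in which all branches are independent. There, the probabilities $u_v(s)$ of being free solve
$$u_v(s)=\exp\Big(-\int_0^s\sum_{e\ni v}t(e)(1-x)^{-|e|}\prod_{v'\in e\setminus v}u_{v'}(x)\,dx\Big).$$
The unique solution is $u_v(s)=1-s$. So $e$ is free at time $s$ with probability at least $(1-s)^{|e|}-C\delta$, and it is accepted with probability at least $t(e)(1-\gamma/2-C\delta)$. For small $\delta$, independent thinning makes this exactly $(1-\gamma)t(e)$.

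An added ring affects only rings reached from it by chains of intersecting rings at increasing times. Their number has bounded second moment, by the same domination. The total ring intensity is at most $C|V|$. The Poisson Poincaré inequality bounds a variance by the integrated mean square effect of adding one point (Last and Penrose, 2017), and this gives the second assertion. ∎

The third lemma uses the Fourier method of Bobkov and Ledoux (2021).

**Lemma 3.** *Let $q\ge2$, and let $\nu$ be a random measure on $\Omega$ of mass at most $Cq$. Suppose that $\operatorname{Var}\int\varphi\,d\nu\le Cq\|\varphi\|_\infty^2$ for all bounded $\varphi$. Then $\mathbb E\|\nu-\mathbb E\nu\|_\pi\le C'\sqrt{q\log q}$ for every probability law $\pi$ on $\Omega$.*

**Proof.** Extend each centered test function to a fixed torus, with bounded supremum and Lipschitz norms. Heat smoothing for time $1/q$ changes its integral by at most $C\sqrt q$. Its Fourier coefficients satisfy $\sum_\xi(1+|\xi|^2)|\hat\varphi(\xi)|^2\le C$. By Cauchy–Schwarz, the supremum of the smoothed integrals has mean square at most
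$$Cq\sum_{\xi\in\mathbb Z^2}\frac{e^{-c|\xi|^2/q}}{1+|\xi|^2}\le Cq\log q.\qquad∎$$

From now on, the hypotheses of Theorem 3 hold and $n$ is large. Call the state before a round with $q$ fresh requests *regular* if
$$|L|\le\eta q,\qquad\mathcal D\le\eta q,\qquad\tfrac32pq\le|S|\le\tfrac52pq .$$

**Lemma 4.** *For small $\eta$, with $\delta$ given by Lemma 2 for edges of size $m+4$, a round started from a regular state satisfies*
$$\mathbb E\Phi\le\tfrac78\mathcal D+Cq^{1-1/\alpha}.$$

**Proof.** We construct good weights using $f$, and then compare them with those of the policy. Use zones of size $h=Aq^{-1/\alpha}$, where the constant $A\ge1$ is chosen last. Put $b=qh^2$. Then $b$ grows as a power of $q$, and $b^{m-1}h=A^{2m-1}$.

*Step 1: a measure on routes.* A *head* $(s,x)$ is an optimal coupling of a uniform site of $S$ with a point of law $\zeta$. A *tail* $(y,s')$ is defined in the same way from $S'$. For a uniform $v\in L$, draw points $o,d$ of law $\mu$, optimally coupled with $O_v$ and $D_v$ respectively. The head, the tail and the triple $(v,o,d)$ are independent.

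Let $\langle u\rangle$ be the least of $h,2h,4h,\dots$ that is at least $|u|$, so that $\langle u\rangle\le2|u|+h$. Put
$$T_0=B-(4m+5)h-\langle s-x\rangle-\langle y-s'\rangle .$$
We build *skeletons* from $s$ to $s'$, in which *ideal trips* stand for fresh requests.

A skeleton of the first kind has an ideal trip from $x$ to $o$, then the old request $v$, and then $m$ ideal trips from $d$ to $y$. These $m$ trips come from Lemma 1 with $g=f$ and
$$T=T_0-|x-o|-\langle o-O_v\rangle-\ell_v-\langle D_v-d\rangle .$$
Give these skeletons total mass $|L|$. Their ideal trips have a total density $g_L\le C|L|$. It is balanced because $x,y$ have the same law, as do $o,d$. Hence
$$g=\frac{qf-g_L}{q-(m+1)|L|}$$
is a balanced probability density within $C\eta$ of $f$.

A skeleton of the second kind has $k\in\{m,m+1\}$ ideal trips from $x$ to $y$, with $T=T_0$. Regularity gives $\bar T:=\mathbb ET_0-h/2=B-O(\eta+h)$. Since $m<B/\bar\ell<m+1$, we have $\bar T/(m+1)\le\ell_g\le\bar T/m$ for small $\eta$ and $h$.

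Let $\chi$ be the affine function of trip length with $\int_{\Omega^2}\chi=0$ and $\int_{\Omega^2}\ell\chi=1$. It is symmetric, and so balanced. Put
$$g^{(k)}=g+(\bar T/k-\ell_g)\chi .$$
The coefficient of $\chi$ has size at most $\Delta/m$. Thus $\|g^{(k)}-f\|_\infty\le a/4$ if $B_0$ is large and $\eta$ is small, and Lemma 1 realizes $g^{(k)}$ exactly. Since $g$ is a convex combination of $g^{(m)}$ and $g^{(m+1)}$, we can choose masses so that all ideal trips together have density exactly $qf$.

Finally, replace each ideal trip by an independent sample from $f$ conditioned on the same origin zone and destination zone. This changes a route's length by at most $4(m+1)h$, so the length is at most $B-h$ and the route is admissible. The resulting measure $\tau$ on routes has these properties:

- its mass is $|\tau|=pq(1+O(\eta+h))$, which we may take to lie in $[0.9pq,1.1pq]$;
- its fresh trips have total density $qf$, each old request has mass $1$, and each site has mass $|\tau|/|S|<1$;
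- its total waste is at most $2\mathcal D+Cqh$.

*Step 2: passing to the actual requests.* For a route $e$ with $k$ fresh requests, let $t_0(e)$ be the density of $\tau$ at $e$, divided by $q(q-1)\cdots(q-k+1)$. The density is taken with respect to $f^{\otimes k}$ and counting measure on sites and old requests. Then
$$\mathbb E\sum_et_0(e)\varphi(e)=\int\varphi\,d\tau .$$
For a vertex set $J$, put $\deg J=\sum_{e\supseteq J}t_0(e)$. Let $\overline\deg\,J$ be its conditional mean given the fresh requests in $J$. By Step 1, $\overline\deg\,v\le1$ for every vertex. We claim that, with $C$ independent of $A$,
$$\overline\deg\,J\le\omega:=C\Big(A^{1-2m}+\frac{\log q}{b}+\frac1{qh}\Big)\qquad\text{for }|J|\ge2.\tag{4}$$

Fix the shape of a skeleton and the positions of $J$ in it. Call two members of $J$ *adjacent* if they are consecutive, or are separated only by an old request outside $J$. Let $j$ be the number of adjacent pairs.

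The contribution to $\overline\deg\,J$ is at most the mass of the skeletons that agree with $J$, times $C/(qh^4)$ for each fresh member. Agreement means using the prescribed sites and old request, and having the corresponding ideal endpoints in the prescribed zones.

The total mass is at most $Cq$. The head, tail and triple are independent, and given them the other points have density at most $C/h$. Relative to the bound $Cq$, each prescribed site or old request gives a factor $C/q$. Each prescribed endpoint gives a factor $Ch^2$, except that one such factor is lost for each adjacent pair. The contribution is therefore at most
$$Cq^{1-|J|}h^{-2j}\cdot h^{-1}.$$
If $j\le|J|-2$, this is at most $C/(qh)$. If $j=|J|-1$ and $|J|\ge m$, it is at most $C/(b^{m-1}h)=CA^{1-2m}$.

In the remaining case, $J$ is a consecutive block of fewer than $m$ vertices. It misses both the site and the outermost fresh trip at one end of the route, so we can integrate over that head or tail. Given all the other points, the length condition in Lemma 1(a) confines $x$ or $y$ to $O(\log q)$ annuli of width $h$, one for each value of $\langle\cdot\rangle$. This replaces the factor $h^{-1}$ by $C\log q$ and proves (4).

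Given a vertex $v$, the weights of two routes through $v$ are independent unless the routes share another fresh request. By (4),
$$\operatorname{Var}(\deg v\mid v)\le\mathbb E\Big[\sum_{e\ni v}t_0(e)\sum_{v\in J\subseteq e,\ |J|\ge2}\overline\deg\,J\ \Big|\ v\Big]\le C\omega.\tag{5}$$

*Step 3: enforcing (2) without bias.* Let $\Lambda(e)$ be the maximum of $1$, the numbers $\deg v$ for $v\in e$, and the numbers $\deg\{u,v\}/\delta$ for distinct $u,v\in e$. Condition on the requests of $e$. By (4), the routes sharing at least two vertices with $e$ have expected total weight at most $C\omega$. The routes meeting $e$ only in $v$ do not depend on the other requests of $e$. By (5), the positive part of their total weight minus $1$ has mean at most $C\sqrt\omega$. Hence
$$\mathbb E[\Lambda(e)\mid e]\le1+C\sqrt\omega+C\omega/\delta\le1+\gamma$$
when $A$ and then $q$ are large. By Jensen's inequality, $s(e):=\mathbb E[1/\Lambda(e)\mid e]\ge1-\gamma$. The weights
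$$t(e)=\frac{(1-\gamma)\,t_0(e)}{s(e)\Lambda(e)}$$
satisfy (2), and $\mathbb E\sum_e t(e)\varphi(e)=(1-\gamma)\int\varphi\,d\tau$.

Now resample one fresh request $z$, and mark new values with primes. Routes containing $z$ have weight at most $\deg z$ before and $\deg'z$ after. For other routes, only $\Lambda$ changes. The change in $1/\Lambda$ is at most the sum of the changes in $1/\max(1,\deg v)$ and $1/\max(1,\deg\{u,v\}/\delta)$ over the route's vertices and pairs. Routes that contain $J$ and avoid $z$ have $t_0$-weight at most $\min(\deg J,\deg'J)$, and for $x,x'\ge0$,
$$\min(x,x')\,\Big|\frac1{\max(1,x)}-\frac1{\max(1,x')}\Big|\le|x-x'| .$$
The weights of routes avoiding $z$ thus change in total by at most
$$\sum_{1\le|J|\le2}|\deg J-\deg'J|\le C(\deg z+\deg'z).$$
By (5) and the Efron–Stein inequality, $\operatorname{Var}\sum_e t(e)\varphi(e)\le Cq\|\varphi\|_\infty^2$.

*Step 4: the score.* Put $\theta=(1-\gamma)^2\ge1-\eta/8$. With multiplicities $(1-\gamma)t$, the mean measure of the remaining requests is $(1-\theta)(L+qf)$, which has mass at most $\eta q/4$. The mean measures of the remaining sites are $S$ and $S'$ multiplied by $1-\theta|\tau|/|S|\le3/4$. Lemma 3 and the waste bound give
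$$\mathbb E\Phi(t)\le\tfrac34\mathcal D+\tfrac1{16}(2\mathcal D+Cqh)+C\sqrt{q\log q}.$$
Replacing $\mu$ and $\zeta$ by their empirical versions changes the objective, uniformly in $t$, by an amount of mean at most $C\sqrt{q\log q}$. The policy's weights therefore obey the same bound. Rounding adds at most $C\sqrt{q\log q}$ in expectation, by Lemmas 2 and 3. Since $\alpha>2$, all the error terms are $O(q^{1-1/\alpha})$. ∎

The shrinking rounds follow the idea of iterative absorption in design theory (Barber et al., 2020).

**Lemma 5.** *The number $R$ of requests left unrouted in a batch satisfies $\mathbb ER\le Cn^{1-1/\alpha}$.*

**Proof.** Let $j^*$ be the first round whose state is not regular, or one more than the number of rounds if all are regular. Then $R\le Cq_{j^*}$.

Initially $\mathcal D\le C\sqrt n$, and the value of $\mathcal D$ after a round is at most its score. Summing Lemma 4 over the rounds before $j^*$ gives
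$$\mathbb E\sum_{j<j^*}\Phi_j\le\tfrac78\,\mathbb E\sum_{j<j^*}\Phi_j+C\sqrt n+C\sum_jq_j^{1-1/\alpha}.$$
Put
$$Y=\sum_{j<j^*}\Phi_j+\max_{i\le n}\Big|\sum_{l\le i}(\ell_l-\bar\ell)\Big|+\sqrt n .$$
Then $\mathbb EY\le Cn^{1-1/\alpha}$, using Doob's inequality for the middle term.

Suppose round $j^*$ is not regular. If the condition on $L$ or on $\mathcal D$ fails, then $Y\ge cq_{j^*}$ by the definition of the score. Otherwise, the condition on $S$ fails. The number of routes selected so far equals their total load plus waste, divided by $B$. Hence
$$\big||S|-2pq_{j^*}\big|\le\Delta|L|/B+CY\le pq_{j^*}/4+CY$$
for small $\eta$, and again $Y\ge cq_{j^*}$. In every case, $R\le C(Y+n^{1-1/\alpha})$. ∎

**Proof of Theorem 3.** Pair the unused start and end sites by empty routes. The routes now define a permutation of the sites. An unrouted request can be served alone, from $Z$ back to $Z$, in time $P_0=\sigma+3(1+\kappa)\Delta<P$. Note that $\lambda$ is comparable to $N$.

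*(i)* Take $n=\lceil C'(\varepsilon^{-\alpha}+N/\varepsilon)\rceil$ with $C'$ large. We merge the cycles of the permutation by patching, as in Gilmore and Gomory (1964). Go through the pairs of sites $(i,i+1)$, first for odd $i$ and then for even $i$. Whenever the two sites lie in different cycles, exchange them as end sites.

One cycle results, and each end moves by at most two grid steps. This distance is $O(n^{-1/2})$, which is less than the slack $n^{-1/\alpha}$. Every route therefore remains feasible, and takes time at most $P$ including recharging.

Cut the cycle into $N$ nearly equal arcs, one per vehicle, and share the unrouted requests equally. Allow the batch time $X=PM/N+CR/N+C$. Lemma 5 gives
$$\mathbb EX\le(1-\varepsilon/2)\,n/\lambda,\qquad\operatorname{Var}X\le Cn\,\mathbb ER/N^2\le C\varepsilon n^2/\lambda^2 .$$
Batches form at intervals of mean $n/\lambda$ and variance $n/\lambda^2$. By Kingman's bound, their mean delay is at most $Cn/\lambda$. Forming and serving a batch take time of the same order, which proves (i).

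*(ii)* Set aside $N'=\lceil\varepsilon N/4\rceil$ vehicles. Place the other $M=N-N'$ at the sites, and take $n=\lfloor M/p\rfloor$. Each of these drives one route per batch. After time $P$, every site again holds one fully charged vehicle. Since $P(1+\varepsilon/2)\le n/\lambda\le C$, Kingman's bound shows that routed requests contribute at most $C$ to $W$.

The $N'$ other vehicles serve the unrouted requests batch by batch, in time $X=P_0(1+R/N')$. If $N\ge C\varepsilon^{-\alpha}$ with $C$ large, Lemma 5 makes $\mathbb ER/N'$ small enough that $\mathbb EX\le(P_0+P)/2$. Also $\mathbb EX^2\le C/\varepsilon$, because $R\le n$. A batch's delay in this queue has mean at most $C/\varepsilon$ and is independent of its own $R$. After the batch forms, its unrouted requests thus have expected total wait at most
$$C\,\mathbb ER/\varepsilon+\mathbb E[RX]\le Cn .$$
This proves (ii).

Each of the $O(\log n)$ linear programs has $O(n^{m+4})$ variables. In Lemma 2, the acceptance probability divided by $t(e)$ is the mean of the bounded variable $\int(1-s)^{-|e|}\mathbf 1\{e\text{ is free at }s\}\,ds$. Polynomially many simulations estimate it with mean error at most $n^{-3}$. Using these estimates for thinning changes the output with probability $O(n^{-2}\log n)$, which does not affect Lemma 5. ∎

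## 4. Illustrative examples

The table evaluates the exponents at the ranges and mean trip lengths used by Li et al. (2021).

| Scenario | $B$ (km) | $\bar\ell$ (km) | $m$ | Waiting exponent $\alpha$ | Extra-fleet exponent $m/(2m-1)$ |
|---|---|---|---|---|---|
| Brooklyn, 40 kWh | 280 | 23.2 | 12 | 2.091 | 0.522 |
| Brooklyn, 80 kWh | 560 | 23.2 | 24 | 2.043 | 0.511 |
| Manhattan, 20 kWh | 140 | 1.89 | 74 | 2.014 | 0.503 |

For destination-blind dispatch, the two exponents are at least $3$ and $2/3$ for every $m$. At these ranges, using destinations changes the exponents far more than doubling the battery does. The table only illustrates the formulas. We have not computed $B_0$, and we do not claim that these data satisfy our assumptions.

## 5. Conclusion and outlook

A set-up time for charging makes unused range costly. Near capacity, a fleet must then select trips that both connect in space and add up to one battery. For balanced demand and long range, we found the resulting waiting-time exponents. The optimum is $2+1/(m-1)$ when $B/\bar\ell$ is not an integer. The destination-blind optimum is $3$ when charging is available everywhere, and a rule with logarithmic work per event attains it.

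Our upper bounds do not cover short ranges, unbalanced demand, queues for plugs or uncertain energy use, and Theorem 3 excludes integer $B/\bar\ell$. We do not know whether a destination-blind fleet can attain the $\lambda^{2/3}$ bound. It also remains open whether the optimal exponent can be reached with only polylogarithmic work per request.
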